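\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Step}{Step}

\title{Optimal Rates for Differentially Private\\ Local Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Bayesian optimization can tune continuous hyperparameters privately from noisy evaluations of a validation loss. Suppose that the losses of $n$ users are independent Gaussian process paths in dimension $d$, observed with noise level $\sigma$. For a $\mu$-GDP method that starts next to a local minimum and makes $\tilde O(\omega d)$ evaluations, Sopa et al.\ proved a suboptimality gap of $\tilde O(\sqrt d/(n\mu)+\sigma d/\sqrt\omega)$. We determine the optimal gap. On a ball of fixed radius, with a Mat\'ern kernel of smoothness $\beta>2$ and $\mu\le1$, it is of order
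\[
\sqrt{\frac dn}\left(\frac{d+\log(n\mu^2)}{n\mu^2}+\Big(\frac{\sigma^2}{\omega}\Big)^{1-1/\beta}\right)
\]
once the sample size and the budget pass polynomial thresholds. The upper and lower bounds agree up to a factor independent of $d\ge2$, $n$, $\mu$, $\sigma$ and $\omega$. The upper bound holds from an arbitrary starting point. With explicit geometric factors, it extends to every kernel and every domain covered by the earlier theorem.
\end{abstract}

\section{Introduction}

A tuned hyperparameter is a statistic of the validation set, so publishing it can expose the people in that set. Differential privacy limits this exposure at some cost in accuracy. A second cost arises when the validation loss is a black box, because each evaluation is noisy and takes a training run.

Local Bayesian optimization spends these evaluations near the current configuration. The GIBO method \cite{muller,wu} uses them to learn a gradient under a Gaussian process (GP) model. Sopa, Marusic, Avella Medina and Cunningham \cite{sopa} made it private by clipping and perturbing the users' gradients. They call the result DP-GIBO. For independent GP losses and a fixed confidence level, their main theorem \cite[Theorem 3.6]{sopa} bounds the gap to a local minimum by
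\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\sqrt d}{n\mu}+\frac{\sigma d}{\sqrt\omega}\Big)
\end{equation}
after $O(\omega d\log n)$ evaluations. The theorem assumes a start inside a ball of strong convexity around an interior minimum. Its constant depends on the curvature, the radius of that ball and the clipping threshold, which themselves vary with $d$ or $n$.

This leaves a basic question: \emph{what is the smallest gap that a given privacy level and a given number of evaluations allow?} We answer it with matching bounds. The main difficulty is the dependence on $d$. An analysis through strong convexity charges every coordinate of the gradient error at the price of the flattest direction, and a minimum of a random field can have very flat directions. We bound the cost of isotropic error directly. At the minimum that our algorithm selects, this cost is at most of the order of the variance per coordinate times the range of the field.

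\paragraph{Contributions.}
(1) We give a private algorithm that attains the rate in the abstract, with no warm start and no assumption on the minima (Theorem~\ref{thm:main}). For fixed $d$, the privacy term falls from $\tilde O(1/(n\mu))$ to $O(\log(n\mu^2)/(n^{3/2}\mu^2))$.
(2) We prove that this term is optimal on balls, including its power of $d$ and its logarithm, even with exact access to the losses (Theorem~\ref{thm:lower}(a)).
(3) We prove that the evaluation term is optimal there for Mat\'ern kernels, again including its dependence on $d$ (Theorem~\ref{thm:lower}(b)).

\section{Preliminaries and Motivation}

We recall the facts we need about privacy and Gaussian processes and then fix the problem. An example introduces the quantity that drives the analysis, and a review of earlier work closes the section. Matrix norms are operator norms, and $\Ball(\theta,r)$ is a closed Euclidean ball.

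\subsection{Differential Privacy}

A mechanism is $\mu$-GDP if, for any two datasets differing in one record, testing between its two output laws is no easier than testing $\cN(0,1)$ against $\cN(\mu,1)$. We use three facts from \cite{dong}.
\begin{itemize}
\item Adding $\cN(0,(a/\mu)^2I)$ to a statistic of Euclidean sensitivity $a$ is $\mu$-GDP.
\item An adaptive composition of $\mu_t$-GDP mechanisms, followed by any post-processing, is $(\sum_t\mu_t^2)^{1/2}$-GDP.
\item Neighboring output laws of a $\mu$-GDP mechanism have Kullback--Leibler divergence at most $\mu^2/2$.
\end{itemize}

\subsection{Gaussian Processes}\label{sec:gp}

Let $Z\sim\GP(0,k)$ be observed at a list of points $\cD$ with independent $\cN(0,\sigma^2)$ errors, giving a vector $\mathbf y$. The posterior of $\nabla Z(\theta)$ is Gaussian. Its mean is
\begin{equation}\label{eq:post}
\nabla k(\theta,\cD)\big(k(\cD,\cD)+\sigma^2I\big)^{-1}\mathbf y,
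\end{equation}
and its covariance $\Sigma_\cD(\theta)$ does not depend on $\mathbf y$. This covariance is dominated by the error covariance of any linear estimator based on any of the observations. The posterior formulas remain valid when the points are chosen from earlier observations and independent randomness. Independent paths observed in this way remain independent under the posterior.

We also use Dudley's entropy bound and two further inequalities for Gaussian processes with continuous paths on a compact set \cite[Sections 1.3, 2.1 and 2.2]{adler}. Borell--TIS states that a centered process with variances at most one satisfies $\PP(\sup X>\E\sup X+t)\le e^{-t^2/2}$. Sudakov--Fernique states that $\E\sup X\le\E\sup Y$ if $X$ and $Y$ have the same mean function and $\operatorname{Var}(X_a-X_b)\le\operatorname{Var}(Y_a-Y_b)$ for all $a,b$.

\subsection{Problem setting}

The setting is that of \cite{sopa}. The search space $\Theta\subset\R^d$ is convex and compact. It has diameter $D$ and contains a ball $\Ball(o,\rho)$ with $0<\rho\le1$. User $i$ has a loss $\cL_i:\Theta\to\R$, and the objective is $f=\frac1n\sum_i\cL_i$. One \emph{evaluation} at $\theta\in\Theta$ returns all $n$ values $\cL_i(\theta)$, each with an independent $\cN(0,\sigma^2)$ error, where $\sigma>0$. We write
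\[
G=\sqrt n\,f,\qquad N=n\mu^2,\qquad \bar d=d\log(2+D),\qquad \Gamma=(2+D)/\rho .
\]
On a ball of fixed radius, $\bar d\asymp d$ and $\Gamma\asymp1$. Local minimizers are understood relative to $\Theta$ and may lie on its boundary. The \emph{local gap} at radius $\varrho$ is
\[
F_\varrho(\theta)=f(\theta)-\min_{\Theta\cap\Ball(\theta,\varrho)}f .
\]
It is nondecreasing in $\varrho$.

\subsection{Motivating example: Isotropic error at a quadratic minimum}

For a continuous function $W$ on a compact set $S$, define its \emph{response}
\[
\Xi_W(t)=\min_SW-\E_w\min_{y\in S}\{W(y)+t\ip wy\},\qquad w\sim\cN(0,I).
\]
The response is convex and vanishes at zero, so $\Xi_W(t)/t$ is nondecreasing for $t>0$.

For an unconstrained quadratic with Hessian $H\succ0$, the same formula gives $\frac12t^2\Tr H^{-1}$. This is also the expected loss from minimizing with gradient error $tw$. Strong convexity only gives the bound $\frac12t^2d/\lambda_{\min}(H)$, which can be nearly $d$ times larger.

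Now let $G$ and $Z$ be independent centered fields with the same kernel. Since $G+tZ$ has the law of $\sqrt{1+t^2}\,G$,
\[
\E\min G-\E\min(G+tZ)\le\tfrac12t^2\,\E\max G .
\]
This suggests a response of order $t^2\sqrt{\bar d}$ at the global minimum. We will prove such a bound at a local minimum that can be reached with polynomially many evaluations.

\subsection{Related work}

\paragraph{Private Hyperparameter Tuning \& BO.}
Private selection among training runs is studied in \cite{liu,papernot}, and private global Bayesian optimization in \cite{kusner}. The closest work is \cite{sopa}. We take from it the model, the clipping of per-user posterior gradients, and the rule of evaluating until the posterior uncertainty meets a tolerance. We know of no earlier lower bound for private optimization in this model.

\paragraph{Bayesian Optimization.}
Wu et al.\ \cite{wu} prove that GIBO approaches stationarity, bounding the posterior variance with finite-difference designs. Von Rohr, Vernade and Fiedler \cite{rohr} sharpen these design bounds. For a fixed RKHS objective with local gradient dominance and no privacy, they obtain a gap of $\tilde O(d^{5/3}m^{-a})$ from $m$ evaluations with a Mat\'ern kernel, where $a=\min\{2/3,1-1/\beta\}-d/(2\beta+d)$ must be positive. For the RBF kernel they obtain $\tilde O(1/m)$ in fixed dimension. Their model differs from ours. The exponent $1-1/\beta$ is classical in strongly convex zeroth-order optimization \cite{polyak}, where sharp dimension dependence is studied in \cite{zhang}. We claim no novelty for that exponent.

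\paragraph{Noisy Gradient Descent.}
Privacy costs quadratic in $1/(n\mu)$ are known under strong convexity \cite{bassily} and gradient dominance \cite{menart}. Without such conditions, the usual local guarantee is approximate first- or second-order stationarity \cite{ganesh,lowy}. Private warm starts appear in \cite{lowy}, and geometric allocation of the privacy budget in \cite{hong}. Lemma~\ref{lem:info} is a standard information bound (see \cite{bun}), and its use against adaptivity follows \cite{russo}.

\paragraph{Random Landscapes.}
Following a solution along a path of Gaussian instances is an established technique. It is used for polynomial systems in \cite{burgisser}. Sellke \cite{sellke} follows local optima of a spin glass along a Gaussian chain simulated from the input, and our first stage is of this kind. Bounding the Hessian of a Gaussian-smoothed maximum by an expected supremum is familiar from online learning \cite{abernethy}. Lemma~\ref{lem:tilt} is a Gaussian version of the argument for Jensen's lemma \cite[Lemma A.3]{crandall}. A recent use of random tilts in convex optimization is \cite{areces}.

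\section{Rate-Optimal Private Local Bayesian Optimization}

\subsection{Algorithm}

The data are accessed only through Algorithm~\ref{alg:grad}, which estimates $\nabla G$. Its argument $p$ is the share of both budgets that the call may spend. Apart from this weight and the normalization, it differs from the gradient step of DP-GIBO in controlling the largest eigenvalue of the posterior covariance, where DP-GIBO controls the trace. Lemma~\ref{lem:design} supplies an explicit batch. Any smaller batch that meets the tolerance and is chosen from $(\cD,\theta,p)$ would also do.

\begin{algorithm}[ht]
\caption{$\Grad(\theta,p)$, with clipping threshold $B$, tolerance $\varepsilon$ and $s=2B/\sqrt N$}\label{alg:grad}
\begin{algorithmic}[1]
\STATE Append a batch to the design $\cD$ so that $\Sigma_\cD(\theta)\preceq(\varepsilon/p)I$, and evaluate it.
\STATE For each user $i$, compute the posterior mean gradient $g^{(i)}$ at $\theta$ by \eqref{eq:post}.
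\STATE Return $n^{-1/2}\sum_ig^{(i)}\min\{1,B/\|g^{(i)}\|\}+sp^{-1/2}w$, with a fresh $w\sim\cN(0,I)$.
\end{algorithmic}
\end{algorithm}

Fix a radius $r\le1$ and put $S(\vartheta)=\Theta\cap\Ball(\vartheta,r)$. The \emph{stencil} at $\vartheta\in\Theta$ consists of
\[
z_0=\vartheta+\frac{r(o-\vartheta)}{2+D},\qquad z_l=z_0+\frac r\Gamma\,\mathbf e_l\quad(1\le l\le d).
\]
By convexity it lies in $S(\vartheta)$. Given gradient estimates $\hat g(z_l)$, the \emph{stencil Hessian} is the symmetric part of the matrix with columns $(\Gamma/r)(\hat g(z_l)-\hat g(z_0))$. We write $\Step(S,\theta,g,H)$ for a measurably chosen minimizer over $y\in S$ of
\[
\ip g{y-\theta}+\tfrac12(y-\theta)^\top H(y-\theta).
\]

\begin{algorithm}[ht]
\caption{Two-stage private local Bayesian optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any fixed $\vartheta_0\in\Theta$, integers $K,T$ and a radius $r$. Put $\bar p=1/(2K(d+2))$.
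\STATE Draw independent uniform $\kappa\in\{0,\dots,K-1\}$ and $u\in[\frac18,\frac14]$. Put $U=\kappa+u$.
\STATE Independently of the data, draw centered Gaussian fields $(W_j^\circ)_{j\le\kappa}$ with covariance $(\min\{j,j'\}-jj'/U)\,k$.
\FOR{$j=1,\dots,\kappa$}
\STATE At $z=\vartheta_{j-1}$ and at each point $z$ of its stencil, draw a fresh $w'\sim\cN(0,I)$ and set
\[\hat g(z)=\nabla W_j^\circ(z)+jU^{-1/2}\Grad(z,\bar p)+rw'.\]
\STATE With the resulting stencil Hessian $H_j$, set $\vartheta_j=\Step(S(\vartheta_{j-1}),\vartheta_{j-1},\hat g(\vartheta_{j-1}),H_j)$.
\ENDFOR
\STATE Put $S=S(\vartheta_\kappa)$ and $\theta^{(0)}=\vartheta_\kappa$. Compute the stencil Hessian $H$ at $\vartheta_\kappa$ from $\Grad(\cdot,\bar p)$.
\FOR{$t=0,\dots,T-1$}
\STATE $\theta^{(t+1)}=\Step\big(S,\theta^{(t)},\Grad(\theta^{(t)},2^{t-T-1}),H\big)$.
\ENDFOR
\STATE \textbf{Return} $\theta^{(T)}$.
\end{algorithmic}
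\end{algorithm}

The first stage of Algorithm~\ref{alg:main} tracks a minimum of the fields $W_j=W_j^\circ+jG/\sqrt U$. These lie on a Brownian path that reaches $\sqrt U\,G$ at the random time $U$. Only finitely many gradients of the $W_j^\circ$ are needed, so they can be sampled on demand. The noise $rw'$ masks the estimation errors, which could otherwise carry information about later increments of the path. The second stage refines the minimum and gives the largest weights to its last steps.

\subsection{Theoretical Guarantees}\label{sec:theory}

Privacy requires no assumption on the losses.

\begin{theorem}\label{thm:privacy}
The sequence of all $\Grad$ outputs and iterates of Algorithm~\ref{alg:main} is $\mu$-GDP.
\end{theorem}

For utility we use the GP model of \cite{sopa}, normalized so that constants can be compared across dimensions.

\begin{assumption}\label{ass}
The $\cL_i$ are independent $\GP(0,k)$ paths, where
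\[
k(\theta,\theta')=\varphi(\|\theta-\theta'\|)=\int e^{\mathrm i\ip\xi{\theta-\theta'}}\nu(d\xi).
\]
Here $\nu$ is an orthogonally invariant probability measure with $\int\xi_1^2\,d\nu=1$. For some $A>0$ and $\beta>2$, it satisfies $\nu(|\xi_1|>t)\le At^{-2\beta}$ for all $t>0$.
\end{assumption}

After rescaling, this covers every kernel allowed in \cite{sopa}, namely every nonconstant isotropic kernel of class $C^{4+\alpha}$, with $2\beta=4+\alpha$. Indeed, for an integer $m>\beta$, the central difference of order $2m$ of the kernel at zero gives $\int\sin^{2m}(h\xi_1/2)\,d\nu=O(h^{2\beta})$. Averaging over $h\in[0,1/t]$ yields the tail bound.

From now on, $c$ and $C$ denote positive constants that depend only on $(A,\beta)$, unless stated otherwise. Let $\osc_r(W)$ be the supremum of $\|\nabla^2W(y)-\nabla^2W(y')\|$ over $y,y'\in\Theta$ with $\|y-y'\|\le2r$.

\begin{lemma}[Regularity]\label{lem:reg}
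Let $\gamma=\min\{\beta-2,1\}/4$. A field $Z\sim\GP(0,k)$ has a $C^2$ version, and there is $\Lambda=C\sqrt{\bar d}\ge\sqrt d$ such that
\[
\E\sup_\Theta|Z|+\E\sup_\Theta\|\nabla Z\|+\E\sup_\Theta\|\nabla^2Z\|\le\Lambda,\qquad
\E\osc_r(Z)\le\Lambda r^\gamma\quad(0<r\le1).
\]
\end{lemma}

Given $\delta\in(0,\frac12]$ and $\omega>0$, put $\delta_0=\delta/27$ and choose
\begin{equation}\label{eq:params}
\begin{gathered}
B=\Lambda+3\sqrt{\log N},\qquad \varepsilon=(\Gamma^2\sigma^2/\omega)^{1-1/\beta},\qquad T=\lceil\log N\rceil,\\
\tau=\frac{\delta_0^2}{10^5\Lambda},\qquad K=\lceil(d\Gamma/\delta)^{C_1}\rceil,\qquad r=\frac{\sqrt{\delta_0}}{40\tau\sqrt K},\qquad P=(d\Gamma/\delta)^{C_2}.
\end{gathered}
\end{equation}
The constants $C_1,C_2$ depend only on $(A,\beta)$ and are fixed in Appendix~\ref{app:main}. The gradient error per coordinate will be of order
\[
\Delta=4(s+\sqrt\varepsilon).
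\]

\begin{lemma}[Growth and response]\label{lem:local}
Under Assumption~\ref{ass}, suppose that $N\ge P$ and $\omega\ge P\sigma^2$. With probability at least $1-3\delta_0$, both of the following hold on $S=S(\vartheta_\kappa)$.
\begin{enumerate}
\item[(i)] Some $\theta^*\in S$ with $\|\theta^*-\vartheta_\kappa\|\le r/2$ satisfies $G(y)-G(\theta^*)\ge\tau\|y-\theta^*\|^2$ for all $y\in S$.
\item[(ii)] $\Xi_G(8\Delta)\le C\Lambda\Delta^2/\delta_0$.
\end{enumerate}
\end{lemma}

Part (i) makes the second stage converge. Used alone, it would lose a factor $d$ in both terms of the next theorem. Part (ii) removes this loss.

\begin{theorem}[Upper bound]\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that $n\mu^2\ge P$ and $\omega\ge P\sigma^2$. Run Algorithm~\ref{alg:main} from any starting point with the parameters \eqref{eq:params}. With probability at least $1-\delta$, there is a strict local minimizer $\theta^*$ of $f$ such that
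\[
F_{r/4}(\theta^{(T)})=f(\theta^{(T)})-f(\theta^*)\le\frac C{\delta^2}\sqrt{\frac{\bar d}n}\left(\frac{\bar d+\log(n\mu^2)}{n\mu^2}+\Big(\frac{\Gamma^2\sigma^2}\omega\Big)^{1-1/\beta}\right).
\]
The algorithm makes at most $Cd(\omega+\log(n\mu^2))+P$ evaluations.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{ass} hold with $d\ge2$ and $\Theta=\Ball(0,R)$. Suppose that $-\varphi'(t)\ge\varkappa t$ on $[0,R]$ for some $\varkappa>0$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] We have $\mu\le1$ and $N\ge2d$, and $\hat\theta\in\Theta$ is the output of any $\mu$-GDP mechanism applied to the functions $\cL_1,\dots,\cL_n$. Put $\varrho^2=(d+\log N)/N$.
\item[(b)] The kernel is Mat\'ern with smoothness $\beta$, we have $\omega\ge\sigma^2$, and $\hat\theta\in\Theta$ is computed from at most $\omega d$ adaptive evaluations, privately or not. Put $\varrho^2=(\sigma^2/\omega)^{1-1/\beta}$.
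\end{enumerate}
Then, with probability at least $3/4$,
\[
F_\varrho(\hat\theta)\ge c\sqrt{d/n}\;\varrho^2,
\]
where $c>0$ depends only on $(A,\beta,R,\varkappa)$.
\end{theorem}

In both theorems the probability is over the losses, the noise and the algorithm. Under the hypotheses of Theorem~\ref{thm:main} we have $\varrho\le\Delta\le r/4$, so the lower bounds apply to the same quantity $F_{r/4}$. If also $\omega\ge P+\log N$, the algorithm makes $O(\omega d)$ evaluations. For Mat\'ern kernels on a ball of fixed radius and fixed $\delta$, the bounds then match up to a constant.

\paragraph{Comparison to DP-GIBO.}
Fix $d$, $\Theta$ and $\delta$. Up to logarithms, our privacy term is smaller than that of \eqref{eq:old} by a factor $\sqrt{n\mu^2}$. Our evaluation term gains a factor $\sqrt n$, and its exponent rises from $1/2$ to $1-1/\beta$. The leading evaluation count loses its factor $\log n$. This comparison treats the constant in \eqref{eq:old} as fixed, although the strong convexity parameter of $f=G/\sqrt n$ shrinks like $n^{-1/2}$.

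Removing the warm start matters in high dimension. At a fixed point, $\nabla^2G$ is a multiple of $M+gI$, where $M$ is a GOE matrix with unit off-diagonal variance and $g$ is an independent standard normal. The least eigenvalue of $M$ concentrates near $-2\sqrt d$. A data-independent start therefore lies in a region of convexity with probability at most $Ce^{-cd}$. If a warm start is nevertheless available, Appendix~\ref{app:warm} obtains our rate in $n,\mu,\sigma,\omega$ at the prescribed minimum.

\paragraph{Comparison to strongly convex rates.}
The bounds of \cite{bassily,menart} have the form $\tilde O(B^2d/(\lambda n^2\mu^2))$ for curvature $\lambda$. On a fixed ball, $B^2$ is of order $d$ up to logarithms. Those bounds would match ours only for $\lambda\gtrsim\sqrt{d/n}$, the scale of the largest Hessian eigenvalue. In related spin glass models there is evidence that such well-conditioned minima are hard to find \cite{huang}. Theorem~\ref{thm:main} does not need one.

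\section{Examples}\label{sec:examples}

\subsection{Mat\'ern kernels on a ball}
The normalized Mat\'ern kernel is $\varphi(t)=\E e^{-Xt^2/2}$, where $(\beta-1)/X$ has the $\mathrm{Gamma}(\beta,1)$ law. The coordinate $\xi_1$ is then a scaled Student variable with $2\beta$ degrees of freedom, and $-\varphi'(t)/t=\E[Xe^{-Xt^2/2}]>0$. Hence $A$ and $\varkappa$ do not depend on $d$. For $\beta=5/2$, the two terms of the optimal rate balance at
\[
\omega d\asymp\sigma^2d\Big(\frac{n\mu^2}{d+\log(n\mu^2)}\Big)^{5/3}.
\]
In the range where the bounds match, this many evaluations are necessary and sufficient to reach the privacy floor.

\subsection{The RBF kernel on a cube}
The RBF kernel satisfies Assumption~\ref{ass} for every $\beta$. On $[0,1]^d$ we have $\Gamma\asymp\sqrt d$ and $\bar d\asymp d\log(2d)$. For fixed $\delta$ and any fixed $a<1$, Theorem~\ref{thm:main} gives the gap
\[
\tilde O\Big(\frac{d^{3/2}}{n^{3/2}\mu^2}+\sqrt{\frac dn}\Big(\frac{d\sigma^2}\omega\Big)^a\Big).
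\]

\section{Discussion}

On a fixed ball, the objective varies on the scale $\sqrt{d/n}$. Relative to this scale, privacy costs $(d+\log N)/N$. For Mat\'ern kernels, making $\omega$ evaluations per coordinate costs $(\sigma^2/\omega)^{1-1/\beta}$. One algorithm attains both.

\paragraph{Limitations.}
We count evaluations and make no claim about running time. Each $\Step$ minimizes a known quadratic that may be nonconvex; this uses no evaluations but can be computationally hard. The polynomial $P$ has a large, unoptimized degree, and we do not claim that the factor $\delta^{-2}$ is sharp. The lower bounds are for balls, and the evaluation term is shown to be sharp only for Mat\'ern kernels. Like \cite[Theorem 3.6]{sopa}, the utility results assume independent centered losses with a known kernel.

\paragraph{Future work.}
Three questions remain: $(i)$ the optimal gap for $d\lesssim n\mu^2\le P$; $(ii)$ the sharp dependence on the shape of $\Theta$; $(iii)$ the rate when the users share a common mean loss.

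\begin{thebibliography}{99}\small
\bibitem{sopa} G. Sopa, J. Marusic, M. Avella Medina and J. P. Cunningham. Differentially private hyperparameter tuning using local Bayesian optimization. arXiv:2502.06044.
\bibitem{muller} S. M\"uller, A. von Rohr and S. Trimpe. Local policy search with Bayesian optimization. NeurIPS, 2021.
\bibitem{wu} K. Wu, K. Kim, R. Garnett and J. R. Gardner. The behavior and convergence of local Bayesian optimization. NeurIPS, 2023.
\bibitem{dong} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{adler} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{liu} J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
\bibitem{papernot} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. ICLR, 2022.
\bibitem{kusner} M. Kusner, J. Gardner, R. Garnett and K. Weinberger. Differentially private Bayesian optimization. ICML, 2015.
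\bibitem{rohr} A. von Rohr, C. Vernade and C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563.
\bibitem{polyak} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 1990.
\bibitem{zhang} H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
\bibitem{bassily} R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{menart} M. Menart, E. Ullah, R. Arora, R. Bassily and C. Guzm\'an. Differentially private non-convex optimization under the KL condition with optimal rates. arXiv:2311.13447.
\bibitem{ganesh} A. Ganesh, D. Liu, S. Oh and A. Thakurta. Private (stochastic) non-convex optimization revisited. arXiv:2302.09699.
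\bibitem{lowy} A. Lowy, J. Ullman and S. J. Wright. How to make the gradients small privately. arXiv:2402.11173.
\bibitem{hong} J. Hong, Z. Wang and J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. FAccT, 2022.
\bibitem{bun} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{burgisser} P. B\"urgisser and F. Cucker. On a problem posed by Steve Smale. \emph{Ann. of Math.}, 2011.
\bibitem{sellke} M. Sellke. Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632.
\bibitem{abernethy} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{crandall} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. AMS}, 1992.
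\bibitem{areces} F. Areces, J. C. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.
\bibitem{huang} B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
\bibitem{lovasz} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\end{thebibliography}

\appendix

\section{Supporting Lemmas}

Assumption~\ref{ass} is in force wherever the kernel or the law of the losses appears.

\begin{lemma}[Design]\label{lem:design}
For every $\theta\in\Theta$ and $\epsilon>0$, there is a batch of at most $Cd(1+\Gamma^2\sigma^2\epsilon^{-\beta/(\beta-1)})$ points of $\Theta$ such that $\Sigma_\cD(\theta)\preceq\epsilon I$ whenever $\cD$ contains it. In particular, $\Grad(\theta,p)$ needs at most $Cd(1+p\omega)$ evaluations for $p\le1$.
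\end{lemma}

\begin{proof}
The prior covariance is $I$, so assume $\epsilon<1$. Let $q=\lceil\beta\rceil$. Solving two Vandermonde systems gives weights $a_l,b_m$ such that
\[
\sum_{l=1}^qa_l\pi(l/q)=\pi(0),\qquad \sum_{m=1}^qb_m\big(\pi(m/q)-\pi(-m/q)\big)=\pi'(0)
\]
for polynomials $\pi$ of degree at most $q-1$ and $2q$, respectively. Put $\mathsf a(x)=\sum_la_le^{\mathrm ilx/q}$ and $\mathsf b(x)=2\sum_mb_m\sin(mx/q)-x$. Taylor's theorem gives
\[
|\mathsf a(x)-1|\le C\min\{1,|x|^q\},\qquad|\mathsf b(x)|\le C|x|\min\{1,|x|^q\}.
\]

For $0<t\le1$, let $v=t(o-\theta)/(2+D)$ and $h=t/(q\Gamma)$. By convexity, $\Ball(\theta+lv/q,h)\subset\Theta$ for $1\le l\le q$. Evaluate each point $\theta+lv/q\pm mh\mathbf e_j/q$ a total of $M$ times, and call the averages $\bar y^\pm_{lmj}$. Estimate the $j$th partial derivative by $h^{-1}\sum_{l,m}a_lb_m(\bar y^+_{lmj}-\bar y^-_{lmj})$.

The observation noise contributes a covariance at most $C\sigma^2I/(Mh^2)$. In a unit direction $e$, the remaining error has variance
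\[
\int\Big|\big(\mathsf a(\ip\xi v)-1\big)\ip\xi e+\mathsf a(\ip\xi v)\,h^{-1}\sum_je_j\mathsf b(h\xi_j)\Big|^2d\nu .
\]
Let $\Upsilon(x)=x^2\min\{1,|tx|^{2q}\}$, which increases with $|x|$. Since $2<2\beta<2q+2$, the tail bound gives $\int\Upsilon(\xi_1)\,d\nu\le Ct^{2\beta-2}$.

The squared modulus of the first summand is at most $C\Upsilon(\ip\xi e)+C\Upsilon(\ip\xi{v/t})$, and $\|v/t\|\le1$. In the second summand, bound $|\mathsf a|$ by $C$ and expand the square. The cross terms integrate to zero, because $\mathsf b$ is odd and $\nu$ is invariant under coordinate reflections. Since $h\le t$, the diagonal terms total at most $C\int\Upsilon(\xi_1)\,d\nu$. Therefore
\[
\Sigma_\cD(\theta)\preceq C\Big(t^{2\beta-2}+\frac{\Gamma^2\sigma^2}{Mt^2}\Big)I.
\]
Take $t=c\epsilon^{1/(2\beta-2)}$ and $M=\lceil C\Gamma^2\sigma^2/(t^2\epsilon)\rceil$. For the last claim, put $\epsilon=\varepsilon/p$ and use $p^{\beta/(\beta-1)}\le p$.
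\end{proof}

\begin{lemma}[Information]\label{lem:info}
Let $Y$ be the output of a $\mu$-GDP mechanism on independent records $X=(X_1,\dots,X_m)$. Let $\mathbb Q$ be the product of the laws of $X$ and $Y$. For bounded measurable $h$,
\[
\E h(X,Y)\le m\mu^2/2+\log\E_{\mathbb Q}e^h.
\]
In particular, if $a>0$ and $\mathbb Q(E)\le e^{-a}$, then $\PP(E)\le(m\mu^2/2+\log2)/a$.
\end{lemma}

\begin{proof}
The chain rule and independence give $I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})$. By convexity, each term is at most an average of divergences between neighboring output laws, and so is at most $\mu^2/2$. Apply the Donsker--Varadhan inequality $\E h\le I(X;Y)+\log\E_{\mathbb Q}e^h$. For the last claim take $h=a\mathbf 1_E$.
\end{proof}

\begin{lemma}[Gradient error]\label{lem:grad}
Let $N\ge4$. Condition on $(\kappa,u)$, and consider any call $\hat g=\Grad(\theta,p)$. Let $\cF$ be generated by all evaluations and all randomness of the algorithm up to, but excluding, the vector $w$ of this call. Then
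\[
\hat g=\E[\nabla G(\theta)\mid\cF]+b+sp^{-1/2}w,
\]
where $b$ is $\cF$-measurable and $\E\|b\|\le1/N$. Given $\cF$, the vector $\nabla G(\theta)$ is Gaussian with covariance at most $(\varepsilon/p)I$. Consequently,
\[
\E\|\hat g-\nabla G(\theta)\|\le\Delta\sqrt{d/p}.
\]
\end{lemma}

\begin{proof}
Given $\cF$, the vectors $\nabla\cL_i(\theta)$ are independent, with laws $\cN(g^{(i)},\Sigma_\cD(\theta))$. This proves the Gaussian claim. It also gives the decomposition with $b=-n^{-1/2}\sum_iq_i$, where $q_i$ is the part of $g^{(i)}$ removed by clipping. By conditional Jensen and Borell--TIS,
\[
\E\|q_i\|^2\le\E\big(\sup_\Theta\|\nabla\cL_i\|-B\big)_+^2\le2e^{-(B-\Lambda)^2/2}=2N^{-9/2}.
\]

It remains to show that the $q_i$ largely cancel, despite the adaptivity. Let $X_i$ consist of $\cL_i$ and the whole sequence of that user's observation errors. By symmetry, write $X_i=\epsilon_i\tilde X_i$ with independent uniform signs $\epsilon_i$, independent of $\tilde X$. Let $Y$ be the earlier $\Grad$ outputs together with the randomness used outside $\Grad$. The point $\theta$ and the design are functions of $Y$. Since \eqref{eq:post} is linear and clipping is odd, $q_i=\epsilon_ia_i$ with $a_i$ a function of $(Y,\tilde X_i)$.

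Given $\tilde X$, the transcript $Y$ is $\mu$-GDP in the signs, by Appendix~\ref{app:privacy}. For fixed vectors with $\sum_i\|a_i\|^2=1$ and a standard Gaussian vector $w'$,
\[
\E e^{\|\sum_i\epsilon_ia_i\|^2/4}=\E e^{\ip{w'}{\sum_i\epsilon_ia_i}/\sqrt2}\le\E e^{\sum_i\ip{w'}{a_i}^2/4}\le\sqrt2 .
\]
The last step is Jensen's inequality with weights $\|a_i\|^2$. By Lemma~\ref{lem:info}, the ratio $\|\sum_iq_i\|^2/\sum_i\|q_i\|^2$, with $0/0=0$, has mean at most $2N+2$. Cauchy--Schwarz now gives
\[
\E\|b\|\le\sqrt{(2N+2)\cdot2N^{-9/2}}\le1/N.
\]
The last claim follows because $1/N\le s$.
\end{proof}

\begin{lemma}[Quadratic models]\label{lem:model}
Let $W$ be $C^2$. Suppose that its gradient is estimated on the stencil at $\vartheta$, and possibly at $\vartheta$, with error norms summing to $\mathsf e$. Put $\eta=d(\osc_r(W)+\Gamma\mathsf e/r)$. The stencil Hessian satisfies $\sup_{S(\vartheta)}\|H-\nabla^2W\|\le\eta$. If the gradient at $\vartheta$ is among the estimates, then
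\[
W\big(\Step(S(\vartheta),\vartheta,\hat g(\vartheta),H)\big)\le\min_{S(\vartheta)}W+3\eta r^2.
\]
\end{lemma}

\begin{proof}
Fix $y\in S(\vartheta)$. Before symmetrization, column $l$ is within $\eta/d$ of $\nabla^2W(y)\mathbf e_l$. This gives the first claim. By Taylor's theorem, the model differs from $W-W(\vartheta)$ on $S(\vartheta)$ by at most $\mathsf er+\eta r^2/2\le3\eta r^2/2$. This gives the second.
\end{proof}

\begin{lemma}[Gaussian tilts]\label{lem:tilt}
Let $Y\subset\Ball(0,r)$ be compact with $0\in Y$. Let $\Psi$ be continuous on $Y$ with $\Psi(0)=0$, and put $V(v)=\max_{y\in Y}\{\ip vy-\Psi(y)\}$. Let $v\sim\cN(0,uI)$ and $\lambda>0$. Except with probability at most $(\lambda\E V(2v)+\lambda^2r^2)/u$, there is $y_*\in Y$ such that
\begin{equation}\label{eq:tilt}
\Psi(y)-\Psi(y_*)-\ip v{y-y_*}\ge\tfrac\lambda2\|y-y_*\|^2\qquad\text{for all }y\in Y.
\end{equation}
\end{lemma}

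\begin{proof}
Put $V_\lambda(z)=\max_{y\in Y}\{\ip zy-\Psi(y)+\frac\lambda2\|y\|^2\}$, so that $0\le V_\lambda\le V+\lambda r^2/2$. Let $\mathcal A$ be the set of all $v=z+\lambda y_*$, where $z\in\R^d$ and $y_*$ attains $V_\lambda(z)$. This set is closed. Expanding the square shows that \eqref{eq:tilt} holds on it.

Two maximizing pairs satisfy $\ip{z-z'}{y_*-y_*'}\ge0$, and hence $\|v-v'\|\ge\|z-z'\|$. Thus $v\mapsto z(v)$ is a well-defined $1$-Lipschitz map of $\mathcal A$ onto $\R^d$. Moreover $\ip z{y_*}\le V_\lambda(2z)-V_\lambda(z)\le V(2z)+\lambda r^2/2$, so
\[
\|v\|^2\le\|z\|^2+2\lambda V(2z)+2\lambda^2r^2.
\]
Let $\phi$ be the density of $\cN(0,uI)$, and let $\tilde\phi(z)=\phi(z)e^{-(\lambda V(2z)+\lambda^2r^2)/u}$. Then $\phi(v)\ge\tilde\phi(z(v))$ on $\mathcal A$. A $1$-Lipschitz map does not increase Lebesgue measure, so comparing superlevel sets gives $\int_{\mathcal A}\phi\ge\int\tilde\phi$. Conclude with $e^{-x}\ge1-x$.
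\end{proof}

The response measures the cost of an error that is independent of the objective. The posterior error is instead independent of its estimate. The next lemma transfers the bound from one to the other.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $Q$ be continuous on a compact set $S$, and put $Q_v=Q+\ip v\cdot$. Let $\zeta\sim\cN(0,\Sigma)$ with $\Sigma\preceq\Delta^2I$, and suppose that
\[
\PP\big(\Xi_{Q_\zeta}(4\Delta)\le E\big)\ge3/4.
\]
If $v\sim\cN(0,t^2I)$ with $t\le\Delta/2$ and $\hat y$ minimizes $Q_v$ on $S$, then $\E[Q_\zeta(\hat y)-\min_SQ_\zeta]\le4E$.
\end{lemma}

\begin{proof}
Let $y_0$ minimize $Q$, and put $q=Q-Q(y_0)$. The function
\[
\Phi(z)=\max_{y\in S}\{\ip z{y_0-y}-q(y)\}
\]
is convex and nonnegative, and $\Phi(0)=0$. Also $\Xi_{Q_z}(a)=\E\Phi(z+aw)-\Phi(z)$. Let $X=\E\Phi(\Delta w)<\infty$. By Jensen's inequality, $\E\Phi(\pm\zeta)\le X$ and $\E\Phi(2v)\le X$.

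With probability at least $1/2$, the response bound holds at both $\zeta$ and $-\zeta$. With probability at least $2/3$, we have $\Phi(\zeta)+\Phi(-\zeta)\le6X$. Fix a value $z$ with both properties. By convexity,
\[
4X\le\E\Phi(4\Delta w)\le\tfrac12\E\big[\Phi(z+4\Delta w)+\Phi(-z+4\Delta w)\big]\le3X+E.
\]
Hence $X\le E$.

Optimality of $\hat y$ gives $q(\hat y)\le\ip v{y_0-\hat y}$, so $q(\hat y)\le\ip{2v}{y_0-\hat y}-q(\hat y)\le\Phi(2v)$. Therefore
\[
Q_\zeta(\hat y)-\min_SQ_\zeta=q(\hat y)+\ip\zeta{\hat y-y_0}+\Phi(\zeta)\le2\Phi(2v)+\Phi(-\zeta)+\Phi(\zeta).
\]
Take expectations.
\end{proof}

\section{Proof of Privacy Result}\label{app:privacy}

\subsection*{Proof of Theorem~\ref{thm:privacy}}
Fix the observation errors and the randomness used outside $\Grad$. Given the earlier outputs, the next point and design are determined. Changing one user's loss, and even that user's observation errors, changes only one clipped vector. The sensitivity is therefore $2B/\sqrt n$, and a call of weight $p$ is $\mu\sqrt p$-GDP.

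At most $K(d+2)$ calls have weight $\bar p$, and the remaining weights sum to less than $1/2$. The total weight is at most one, so composition gives $\mu$-GDP. Averaging over the fixed variables, which are independent of the data, preserves the guarantee.\qed

\section{Proofs of Section~\ref{sec:theory}}\label{app:main}

Call a quantity \emph{polynomial} if it is at most $(d\Gamma/\delta)^C$. Put
\[
r_0=\Big(\int\xi_1^4\,d\nu\Big)^{-1/2}\in[c,1],\qquad\eta_0=\tau^2\delta_0^2/d\le\tau/5.
\]
The product $Kr^2$ is polynomial and does not depend on $K$. We can therefore choose $C_1$ so that
\begin{equation}\label{eq:K}
2r\le r_0,\qquad3dKr^2\big(r^\gamma+3d^{3/2}\Gamma K^{-1/2}\big)\le1,\qquad2d\Lambda r^\gamma\le\delta_0\eta_0.
\end{equation}
Now $K$, $1/r$, $1/\tau$, $1/\bar p$ and $1/\eta_0$ are polynomial. We also have
\begin{equation}\label{eq:Delta}
\frac1N\le\Delta^2\le C\Big(\frac{\bar d+\log N}N+\varepsilon\Big).
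\end{equation}
If $N\ge P$ and $\omega\ge P\sigma^2$, a large enough $C_2$ makes $\Delta$ smaller than any prescribed inverse polynomial. We use this finitely many times, each time saying that \emph{$\Delta$ is small}. In particular, we require $\Delta\le r/4$.

\subsection*{Proof of Lemma~\ref{lem:reg}}
Since $4+4\gamma<2\beta$, we have $\int|\xi_1|^{4+4\gamma}d\nu\le C$. For $j=0,1,2$, consider the mean-square derivative $\partial_e^jZ(y)$, indexed by $y\in\Theta$ and unit vectors $e$. Its variance is at most $C$. Use the spectral representation, the bound $|e^{\mathrm ix}-1|^2\le4|x|^{4\gamma}$, H\"older's inequality and isotropy. They show that its canonical metric is at most $C(\|y-y'\|^{2\gamma}+\|e-e'\|)$.

The metric entropy at scale $t\le1/2$ is thus at most $C\bar d\log(1/t)$. Dudley's bound gives continuous versions with expected suprema at most $C\sqrt{\bar d}$. The same argument applies on any ball, so $Z$ has a $C^2$ version. Dudley's bound for increments gives
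\[
\E\osc_r(Z)\le C\sqrt{\bar d}\,r^{2\gamma}\sqrt{1+\log(1/r)}\le C\sqrt{\bar d}\,r^\gamma .
\]
\qed

\subsection*{Proof of Lemma~\ref{lem:local}}

\emph{Step 1: an ideal run.}
Note that $G\sim\GP(0,k)$. Put $W_j=W_j^\circ+jG/\sqrt U$ for $j\le\kappa$, and $W_U=\sqrt U\,G$. Given $(\kappa,u)$, these fields have covariance $\min\{t,t'\}\,k$. Extend them to a Gaussian process $(W_t)_{t\ge0}$ with this covariance. The process is independent of $(\kappa,u)$ and has independent increments.

The \emph{ideal run} performs the first stage with the estimates $\nabla W_j(z)+rw'$, and continues up to $j=K$. Its $j$th iterate depends only on $W_1,\dots,W_j$ and independent noise.

Couple the two runs one query at a time. As long as they agree, condition on the past, on all the fields and on the current output of $\Grad$. The two estimates are then Gaussian with covariance $r^2I$. Their means differ by at most $\sqrt K\,\|\Grad(z,\bar p)-\nabla G(z)\|$, so their total variation distance is at most this quantity divided by $r$. Use a maximal coupling at each query. By Lemma~\ref{lem:grad}, the runs disagree with probability at most
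\[
K(d+2)\sqrt K\,\Delta\sqrt{d/\bar p}\,/\,r\le\delta_0,
\]
since $\Delta$ is small. It remains to show that, in the ideal run, (i) and (ii) each fail with probability at most $\delta_0$.

\emph{Step 2: the average decrease.}
Let $Z\sim\GP(0,k)$ be independent of the ideal run, and define
\[
M(t)=\frac1K\sum_{j=0}^{K-1}\E\Big[W_j(\vartheta_j)-\min_{S(\vartheta_j)}\big(W_j+\sqrt t\,Z\big)\Big].
\]
We have $M(0)\ge0$, and $M$ is nondecreasing by Jensen's inequality. Lemmas~\ref{lem:reg} and~\ref{lem:model} and the conditions \eqref{eq:K} give
\[
\E W_{j+1}(\vartheta_{j+1})-\E\min_{S(\vartheta_j)}W_{j+1}\le3dr^2\big(\sqrt K\Lambda r^\gamma+3d^{3/2}\Gamma\big)\le\Lambda/\sqrt K.
\]
The increment $W_{j+1}-W_j$ is a copy of $Z$ independent of $(W_j,\vartheta_j)$. The sum defining $M(1)$ therefore telescopes:
\begin{equation}\label{eq:M}
M(1)\le\frac{-\E W_K(\vartheta_K)}K+\frac\Lambda{\sqrt K}\le\chi:=\frac{2\Lambda}{\sqrt K}.
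\end{equation}

\emph{Step 3: the kernel near the origin.}
Let $\psi(z)=-\nabla_z\varphi(\|z\|)$. This is the covariance of $Z(\vartheta+z)$ with $\nabla Z(\vartheta)\sim\cN(0,I)$. For a unit vector $e$, its Jacobian satisfies
\[
e^\top(I-\nabla\psi(z))e=\int\ip\xi e^2(1-\cos\ip\xi z)\,d\nu\in\big[0,\|z\|^2/(2r_0^2)\big].
\]
Thus $\frac12I\preceq\nabla\psi\preceq I$ on $\Ball(0,r_0)$, and $\psi(0)=0$. Integrating along segments gives
\begin{equation}\label{eq:psi}
\tfrac12\|z-z'\|\le\|\psi(z)-\psi(z')\|\le\|z-z'\|,\qquad\E(Z(y)-Z(y'))^2\ge\tfrac12\|y-y'\|^2
\end{equation}
for $z,z'\in\Ball(0,r_0)$ and $\|y-y'\|\le r_0$.

\emph{Step 4: part (ii).}
Let $t=128K\Delta^2$, which is at most $3/4$ since $\Delta$ is small. Condition on $(W_U,S)$. By \eqref{eq:psi}, the increments of $8\Delta\sqrt K\ip w\cdot$ on $S$ have variance at most those of $\sqrt t\,Z$. Apply Sudakov--Fernique and then average over $\kappa$ and $u$:
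\[
\E\,\Xi_{W_U}(8\Delta\sqrt K)\le8\int_{1/8}^{1/4}\big(M(x+t)-M(x)\big)dx\le8\int_{1/4}^{1/4+t}M(x)\,dx\le8t\chi.
\]
Since $U\le K$ and $\Xi(a)/a$ is nondecreasing,
\[
\Xi_G(8\Delta)=U^{-1/2}\,\Xi_{W_U}(8\Delta\sqrt U)\le K^{-1/2}\,\Xi_{W_U}(8\Delta\sqrt K).
\]
Hence $\E\,\Xi_G(8\Delta)\le2048\Lambda\Delta^2$, and Markov's inequality gives (ii).

\emph{Step 5: part (i).}
Write $\vartheta=\vartheta_\kappa$ and $W_U=W_\kappa+\sqrt u\,Z$. Given $(\kappa,u,W_\kappa,\vartheta)$, decompose
\[
Z(y)=\ip{\nabla Z(\vartheta)}{\psi(y-\vartheta)}+Z^\perp(y),
\]
where $Z^\perp$ is independent of $\nabla Z(\vartheta)$. Condition also on $Z^\perp$, and put $v=-\sqrt u\,\nabla Z(\vartheta)\sim\cN(0,uI)$. By \eqref{eq:psi}, $\psi$ is a homeomorphism of $S-\vartheta$ onto a set $Y\subset\Ball(0,r)$. We can thus write
\[
W_U(y)-W_U(\vartheta)=\Psi(\psi(y-\vartheta))-\ip v{\psi(y-\vartheta)},
\]
with a fixed $\Psi$ as in Lemma~\ref{lem:tilt}.

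Here $V(v)=W_U(\vartheta)-\min_SW_U$, so unconditionally $\E V(v)=\E M(u)\le\chi$. The quantity $V(2v)$ is the same convex functional of the field in which the term $\ip v\psi$ is doubled. Adding an independent copy of $\sqrt{3u}\,Z^\perp$ to that field gives the law of $W_\kappa+\sqrt{4u}\,Z$. By Jensen's inequality and \eqref{eq:M}, $\E V(2v)\le\E M(4u)\le\chi$.

Apply Lemma~\ref{lem:tilt} with $\lambda=8\tau\sqrt K$, and use $u\ge1/8$. Except with probability $8\lambda\chi+8\lambda^2r^2$, there is $\theta^*\in S$ with
\[
W_U(y)-W_U(\theta^*)\ge\tfrac\lambda8\|y-\theta^*\|^2\qquad(y\in S).
\]
Dividing by $\sqrt U\le\sqrt K$ gives the growth bound in (i). If this holds and $\|\theta^*-\vartheta\|>r/2$, then $V(v)>\lambda r^2/32$. The latter has probability at most $32\chi/(\lambda r^2)$. Finally, $\lambda^2r^2=\delta_0/25$ and $\lambda\chi=16\cdot10^{-5}\delta_0^2$, so
\[
8\lambda\chi+8\lambda^2r^2+\frac{32\chi}{\lambda r^2}\le(0.002+0.32+0.128)\,\delta_0<\delta_0 .
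\]
\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: contraction.}
By Lemmas~\ref{lem:reg}, \ref{lem:grad} and~\ref{lem:model},
\[
\E\sup_S\|H-\nabla^2G\|\le d\Lambda r^\gamma+d(d+1)\Gamma\Delta\sqrt{d/\bar p}\,/\,r\le\delta_0\eta_0,
\]
using \eqref{eq:K} and the smallness of $\Delta$. So, with probability at least $1-4\delta_0$, the conclusions of Lemma~\ref{lem:local} hold and $\sup_S\|H-\nabla^2G\|\le\eta_0$. Work on this event.

Put $a_t=\|\theta^{(t)}-\theta^*\|$, and let $e_t$ be the gradient error in iteration $t$ of the second stage. On the segment from $\theta^*$ to $\theta^{(t+1)}$, the gradients of $G$ and of the model differ by at most $\|e_t\|+\eta_0(a_t+a_{t+1})$. The model is no larger at $\theta^{(t+1)}$ than at $\theta^*$. Hence
\[
\tau a_{t+1}^2\le G(\theta^{(t+1)})-G(\theta^*)\le\big(\|e_t\|+\eta_0(a_t+a_{t+1})\big)a_{t+1}.
\]
Since $\eta_0\le\tau/5$, this gives $a_{t+1}\le a_t/4+5\|e_t\|/(4\tau)$. Therefore
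\[
a_{T-1}\le4^{1-T}r+\frac5{4\tau}\sum_{t\le T-2}4^{t+2-T}\|e_t\|.
\]
We have $4^{-T}\le1/N\le\Delta$ and, by Lemma~\ref{lem:grad}, $\E\|e_t\|\le2^{(T+1-t)/2}\sqrt d\,\Delta$. The right side thus has unconditional mean at most $C\sqrt d\,\Delta/\tau$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-5\delta_0$ on which all of the above holds and
\[
\eta_0a_{T-1}^2\le E_0:=C\Delta^2.
\]

\emph{Step 2: the response of the last model.}
Let $\theta=\theta^{(T-1)}$, and take $\cF$ and $b$ from Lemma~\ref{lem:grad} for the last call, whose weight is $1/4$. Put $m=\E[\nabla G(\theta)\mid\cF]$, $\zeta=\nabla G(\theta)-m$ and
\[
Q_v(y)=\ip{m+v}{y-\theta}+\tfrac12(y-\theta)^\top H(y-\theta).
\]
The set $S$ and the function $Q_0$ are $\cF$-measurable. Given $\cF$, the vector $\zeta$ is centered Gaussian with covariance at most $4\varepsilon I\preceq\Delta^2I$. The output $\theta^{(T)}$ minimizes $Q_{b+2sw}$ on $S$.

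On $\mathcal E$, Taylor's theorem and the growth bound give, for $y\in S$,
\[
|G(y)-G(\theta)-Q_\zeta(y)|\le\eta_0\|y-\theta^*\|^2+\eta_0a_{T-1}^2\le\tfrac12\big(G(y)-G(\theta^*)\big)+E_0.
\]
Using this at $y$ and at $\theta^*$, we obtain
\begin{equation}\label{eq:compare}
Q_\zeta(y)-\min_SQ_\zeta\ge\tfrac12\big(G(y)-G(\theta^*)\big)-2E_0.
\end{equation}
By the definition of the response, it follows that on $\mathcal E$
\[
\Xi_{Q_\zeta}(4\Delta)\le\tfrac12\Xi_G(8\Delta)+2E_0\le E_1:=C\Lambda\Delta^2/\delta_0.
\]

\emph{Step 3: the last step.}
By Markov's inequality, $\PP(\mathcal E\mid\cF)\ge3/4$ outside an $\cF$-measurable event of probability at most $20\delta_0$. Where this holds, Lemma~\ref{lem:transfer} applies conditionally on $\cF$, with $E=E_1$ and $v=2sw$. (Additive constants in $Q_v$ do not affect that lemma.) A minimizer of $Q_{2sw}$ then has $Q_\zeta$-gap at most $4E_1/\delta_0$, except with conditional probability $\delta_0$.

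Given $\cF$ and $\zeta$, the laws of $2sw$ and $b+2sw$ are within $\|b\|/(2s)$ in total variation. The mean of this distance is at most $N^{-1/2}\le\Delta\le\delta_0$. Thus
\[
\PP\Big(Q_\zeta(\theta^{(T)})-\min_SQ_\zeta>4E_1/\delta_0\Big)\le22\delta_0.
\]
Intersect the complement with $\mathcal E$ and apply \eqref{eq:compare}. With probability at least $1-27\delta_0=1-\delta$,
\[
G(\theta^{(T)})-G(\theta^*)\le C\Lambda\Delta^2/\delta^2.
\]
Dividing by $\sqrt n$ and using \eqref{eq:Delta} gives the stated bound.

\emph{Step 4: locality and cost.}
Since $\|\theta^*-\vartheta_\kappa\|\le r/2$, the set $S$ is a neighborhood of $\theta^*$ in $\Theta$. Hence $\theta^*$ is a strict local minimizer. The growth bound gives $a_T^2\le C\Lambda\Delta^2/(\delta^2\tau)\le(r/4)^2$, as $\Delta$ is small. So $\Theta\cap\Ball(\theta^{(T)},r/4)$ contains $\theta^*$ and lies in $S$, which identifies the gap with $F_{r/4}(\theta^{(T)})$.

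There are at most $K(d+2)+T$ calls, of total weight at most one. By Lemma~\ref{lem:design}, they make at most $Cd(K(d+2)+T+\omega)$ evaluations. For $C_2$ large enough, this is at most $Cd(\omega+\log N)+P$.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

In this proof, constants may also depend on $R$ and $\varkappa$. Note that $\varrho\le1$ in both cases. Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$, or onto a fixed hyperplane if $\theta=0$. We first show that
\begin{equation}\label{eq:tangent}
\PP\big(\|\Pi_{\hat\theta}\nabla G(\hat\theta)\|\ge c\sqrt d\,\varrho\big)\ge0.8.
\end{equation}
We use the following \emph{small-ball bound}, which comes from the volume of a Euclidean ball. If a random vector in $\R^{d-1}$ has density at most $(C/\ell)^{d-1}$, then, for small enough $c$, it lies in any given ball of radius $c\ell\sqrt d$ with probability at most $e^{-40(d-1)}\le e^{-20d}$.

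\emph{Case (a): choosing users.}
Write $\cL_i=\ip{X_i}\psi+\cL_i^\perp$, where $X_i=\nabla\cL_i(0)\sim\cN(0,I)$ is independent of $\cL_i^\perp$ and $\psi(z)=-\nabla_z\varphi(\|z\|)$. Let $m=\lceil d/\mu^2\rceil$, so that $m\le2d/\mu^2\le n$. We choose a set $J$ of $m$ users and a scale $\lambda$.

If $\log N\le4d$, take the first $m$ users and $\lambda=1$.

If $\log N>4d$, let $\lambda^2=(\log N)/d>4$. On the cube $[-\lambda,\lambda]^d$, the standard Gaussian density is at least $(2\pi)^{-d/2}N^{-1/2}\ge N^{-1/2}(2\lambda)^{-d}$. So $\cN(0,I)$ is a mixture that gives weight $N^{-1/2}$ to the uniform law on this cube. Mark the users whose $X_i$ comes from that component. Their number is binomial with mean
\[
\sqrt N/\mu^2\ge e^{2d}/\mu^2\ge\max\{54,2m\}.
\]
By Chebyshev's inequality, at least $m$ users are marked, except with probability $4/54<0.08$. Let $J$ be the first $m$ of them.

In both regimes, $\lambda^2d\ge(d+\log N)/5$.

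\emph{Case (a): the contribution of these users stays hidden.}
Condition on the marks, on all the $\cL_i^\perp$, and on $X_i$ for $i\notin J$. The remaining $X_i$ are independent, and $\hat\theta$ is $\mu$-GDP as a function of them. Their sum $X_J$ has independent log-concave coordinates of variance at least $m\lambda^2/3$. A log-concave density on $\R$ is at most the reciprocal of its standard deviation \cite[Lemma 5.5]{lovasz}. Each coordinate therefore has density at most $\sqrt3/(\lambda\sqrt m)$.

Fix $\theta$. The unit normal of the range of $\Pi_\theta$ has a coordinate $j$ of modulus at least $d^{-1/2}$. On $\mathbf e_j^\perp$, the Jacobian of $\Pi_\theta$ is thus at least $d^{-1/2}\ge2^{1-d}$. Conditioning on the $j$th coordinate of $X_J$ shows that $\Pi_\theta X_J$ has density at most $(C/(\lambda\sqrt m))^{d-1}$.

Now $\psi(\theta)=a(\|\theta\|)\,\theta$, with $a(t)=-\varphi'(t)/t\ge\varkappa$ and $a(0)=1$. Hence
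\[
\Pi_\theta\nabla G(\theta)=n^{-1/2}a(\|\theta\|)\,\Pi_\theta X_J+(\text{a vector fixed by $\theta$ and the conditioning}).
\]
By the small-ball bound, $\|\Pi_\theta\nabla G(\theta)\|\le c\lambda\sqrt{md/n}$ has conditional probability at most $e^{-20d}$ for each fixed $\theta$. Since $m\mu^2/2\le d$, Lemma~\ref{lem:info} bounds its probability at $\theta=\hat\theta$ by $(d+\log2)/(20d)<0.1$. Finally $\lambda^2md/n\ge d\varrho^2/5$, which proves \eqref{eq:tangent}.

\emph{Case (b).}
Given the observations and the randomness of the algorithm, $\nabla G(\hat\theta)$ is Gaussian with covariance $\Sigma_\cD(\hat\theta)$. It suffices to bound this matrix below for a fixed point $\theta$ and a fixed design of at most $\omega d$ points.

Use the mixture $\varphi(t)=\E e^{-Xt^2/2}$ of Section~\ref{sec:examples}. Let $\pi=\sigma^2/\omega$, and let $E$ be the upper tail event of $X$ with probability $\pi$. Since $\PP(X>x)\ge cx^{-\beta}$ for $x\ge1$,
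\[
a:=\E[X\mathbf 1_E]\ge c\pi^{1-1/\beta}=c\varrho^2.
\]
Split $Z\sim\GP(0,k)$ into independent fields $Z_1+Z_2$, where $Z_1$ has the kernel profile $\E[e^{-Xt^2/2}\mathbf 1_E]$. Then $Z_1$ has variance $\pi$, and $\nabla Z_1(\theta)=\sqrt a\,g$ with $g\sim\cN(0,I)$. Regression on $g$ gives
\[
Z_1(z)=\ip g{\phi(z)}+Z_1^\perp(z),\qquad\|\phi(z)\|^2\le\pi.
\]
Revealing $Z_2$ and $Z_1^\perp$ can only decrease the posterior covariance. What remains is a linear Gaussian model for $g$, so
\[
\Sigma_\cD(\theta)\succeq a(I+\mathcal J)^{-1},\qquad\mathcal J=\sigma^{-2}\sum_{z\in\cD}\phi(z)\phi(z)^\top,\qquad\Tr\mathcal J\le d.
\]
The eigenvalues of $(I+\mathcal J)^{-1}$ are at most one, and their product is at least $e^{-d}$. By interlacing, its compression to any hyperplane has determinant at least $e^{-d}$. The posterior density of $\Pi_{\hat\theta}\nabla G(\hat\theta)$ is therefore at most $(C/\sqrt a)^{d-1}$. The small-ball bound gives \eqref{eq:tangent}.

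\emph{From the gradient to the gap.}
By Lemma~\ref{lem:reg}, with probability at least $0.95$ we have $\sup_\Theta\|\nabla G\|+\sup_\Theta\|\nabla^2G\|\le C\sqrt d$. Suppose that this event and the one in \eqref{eq:tangent} both occur. Let $e$ be the unit vector in the direction of $-\Pi_{\hat\theta}\nabla G(\hat\theta)$. For $0<h\le R$, put
\[
y=(1-h^2/R^2)^{1/2}\,\hat\theta+he.
\]
Since $e\perp\hat\theta$, the point $y$ lies in $\Theta$. Also $\|y-\hat\theta-he\|\le h^2/R$, and so $\|y-\hat\theta\|\le2h$. Taylor's theorem gives
\[
G(y)-G(\hat\theta)\le-c\sqrt d\,\varrho h+C\sqrt d\,h^2.
\]
Take $h$ to be a small constant multiple of $\varrho$. Then $y\in\Ball(\hat\theta,\varrho)$ and $G(\hat\theta)-G(y)\ge c\sqrt d\,\varrho^2$. Divide by $\sqrt n$.\qed

\section{Additional Results}\label{app:warm}

\subsection{Convergence to a Prescribed Minimum}

Fix $0<\tau_0\le L$ and $r_1>0$. Let $\mathcal W$ be the warm-start event of \cite{sopa}, written for $G$: the initial point lies in a ball $\Ball(\theta^*,r_1)\subset\Theta$ on which $\tau_0I\preceq\nabla^2G\preceq LI$, and $\nabla G(\theta^*)=0$.

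\begin{proposition}
Let Assumption~\ref{ass} hold, with $B$ and $\varepsilon$ as in \eqref{eq:params}. Put $q=1-\tau_0/(2L)$ and $T=\lceil\log\Delta/\log q\rceil$. Run $T$ steps of projected gradient descent with step size $1/(2L)$ and gradient estimates $\Grad(\theta^{(t)},(1-q)q^{T-1-t})$. Suppose that $\Delta$ is small enough in terms of $(d,\tau_0,L,r_1,\delta)$. The procedure is $\mu$-GDP and makes at most $Cd(\omega+T)$ evaluations. Outside an event of probability $\delta$, the event $\mathcal W$ implies
\[
f(\theta^{(T)})-f(\theta^*)\le C'd\Delta^2/\sqrt n,
\]
where $C'$ depends only on $(\tau_0,L,r_1,\delta)$.
\end{proposition}

\begin{proof}
The weights sum to at most one. This gives privacy and the evaluation count, and the proof of Lemma~\ref{lem:grad} applies unchanged. The gradient errors $e_t$ therefore satisfy
\[
\sum_t\E\|e_t\|\le C'\sqrt{d\Delta},\qquad\sum_tq^{T-1-t}\,\E\|e_t\|\le C'\sqrt d\,\Delta.
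\]
By Markov's inequality, with probability at least $1-\delta$, every $\|e_t\|$ is at most $\tau_0r_1$ and $\sum_tq^{T-1-t}\|e_t\|\le C'\sqrt d\,\Delta$, after enlarging $C'$.

On $\mathcal W$, the distances $a_t=\|\theta^{(t)}-\theta^*\|$ satisfy $a_{t+1}\le qa_t+\|e_t\|/(2L)$ whenever $a_t\le r_1$. By induction they never exceed $r_1$. Since $q^T\le\Delta$, we get $a_T\le C'\sqrt d\,\Delta$. Finally, $G(\theta^{(T)})-G(\theta^*)\le La_T^2/2$.
\end{proof}

\end{document}
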